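# Small eigenvalues control the prediction error in quantum machine learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests for quantum advantage in machine learning rely on prediction error bounds that can be computed from the training data. The standard bound, due to Huang et al., is of order $\sqrt{s_K/N}$, where $s_K=\mathbf y^TK^{-1}\mathbf y$ is built from the $N$ labels and the kernel matrix. We show that $s_K$ can be replaced by the squared length of the label vector in the eigenspaces of $K$ with eigenvalue at most $\tau$, for any fixed $\tau>1$. This quantity is at most $\tau s_K$ and can vanish when $s_K$ is nearly as large as $N$. The bound holds for every data distribution and is attained by an explicit polynomial-time model. Kernel ridge regression, gradient flow and principal component regression cannot attain it, however they are tuned. We also prove a converse for arbitrary learning algorithms, which determines exactly which bounded spectral weights can appear in a bound of this kind.

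## Introduction

A quantum computer can embed data in a very large Hilbert space and estimate the similarity of two inputs there. Quantum kernel methods pass these similarities to a classical learning algorithm [2, 3]. Whether this helps depends on how much a classical model could have learned from the same examples. Comparisons between the two therefore need accurate statements about prediction from a finite training set.

Huang et al. [1] gave such a statement, and it remains the basis of tests for quantum prediction advantage [4]. It has a simple spectral reading. Expand the label vector in the eigenvectors of the kernel matrix, and give a component with eigenvalue $t$ the weight $1/t$. The weighted squared length, divided by the number of examples, bounds the square of the prediction error.

Other results strengthen bounds of this type in several ways. Optimistic rates give the analogous bound for the mean squared error up to logarithms [5], and online-to-batch conversion avoids these logarithms for averaged predictors [6]. Hanneke and Kontorovich recently obtained the sharp norm-based bound for the hard-margin support vector machine [7]. All of these depend on the squared norm of a model, which corresponds to the weight $1/t$. Leave-one-out analysis of ridge regression leads to the smaller weight $1/t^2$ for large $t$ [8]. The same inverse square appears in precise risk formulas under assumptions on the features [9] and in the saturation of noiseless ridge regression [10]. Spectral cutoff and gradient flow avoid saturation under smoothness assumptions on the target [11, 12], but we will see that they too can make an error of order $1/t$ on a component with eigenvalue $t$.

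In this work, we show that the weight can be set to zero for all eigenvalues above any fixed threshold larger than one. We also show that nothing more can be removed. To our knowledge, no earlier distribution-free bound has this form.

Our model appends the test input to the kernel matrix and chooses the label that minimizes a quadratic form. This principle comes from transductive and graph-based learning [13–15], and leave-one-out guarantees for predictors that use the test input appear in [16]. A leave-one-out bound need not hold with high probability [17], so most of the work lies in proving that ours does. We combine resolvent identities with a sequential version of the ghost-sample argument of [7]. We also use the variance calculation for cross-validation from [18, 19] and the reverse martingale argument of [20].

## Results

### A. Setup and motivating example

The training set consists of $N$ independent examples $z_i=(x_i,y_i)$ from an arbitrary distribution with $|y|\le1$. This covers the quantum models $y=\mathrm{Tr}(O^U\rho(x))$ of [1], where $\|O\|_\infty\le 1$. It also covers labels obtained from a single measurement.

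We fix a kernel $k(x,x')=\langle\phi(x),\phi(x')\rangle$ with $k(x,x)\le1$. The quantum kernel $\mathrm{Tr}(\rho(x)\rho(x'))$, the Gaussian projected quantum kernel and the classical Gaussian kernel all satisfy this condition. Kernels that are only normalized in trace are treated in Appendix C.

Let $K$ be the kernel matrix and $\mathbf y$ the vector of labels. Theorem 1 of [1] states that, for $\mathrm{Tr}\,K=N$ and any $\lambda\ge0$, one can learn a model $h$ such that, with probability at least $1-\delta$,

$$
\mathbb E|h(x)-y|\le\mathcal O\!\left(\sqrt{\frac{\lambda^2\,\mathbf y^T(K+\lambda)^{-2}\mathbf y}{N}}+\sqrt{\frac{\mathbf y^TK(K+\lambda)^{-2}\mathbf y}{N}}+\sqrt{\frac{\log(1/\delta)}{N}}\right).\tag{1}
$$

At $\lambda=0$ the main term is $\sqrt{s_K/N}$. Since $(t+\lambda)^2\le(t+\lambda^2)(t+1)$, the first two numerators always sum to at least

$$
s=\mathbf y^T(K+I)^{-1}\mathbf y\le\min(s_K,N),
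$$

with equality at $\lambda=1$. Thus $\sqrt{s/N}$ is the best main term that (1) provides.

Fix $\tau>1$, and let $\Pi_\tau$ project onto the eigenvectors of $K$ with eigenvalue at most $\tau$. Our bounds use

$$
m_\tau=\|\Pi_\tau\mathbf y\|^2\le\min\{(1+\tau)s,\ \tau s_K\}.\tag{2}
$$

The gap in (2) can be large. Let $x=(c,j)$ be uniform on $\{1,\dots,D\}\times\{1,\dots,M\}$ with $M\ge N^3$, and encode it as

$$
|x\rangle=2^{-1/4}|c,0\rangle+(1-2^{-1/2})^{1/2}|c,j\rangle .
$$

The quantum kernel equals $1/2$ for distinct inputs in the same cluster $c$, and it vanishes across clusters. The observable $O=\sum_c o_c|c\rangle\langle c|\otimes I$, with unknown signs $o_c$, gives the label $y=o_c$. Write $\mathbf k_x=(k(x_i,x))_{i\le N}$.

**Proposition 1.** *In this example, for $N\ge2$, the training inputs are distinct with probability at least $1-1/N$. On this event, every model*

$$
h(x)=\mathbf k_x^TG(K)\mathbf y\qquad\text{with } tG(t)\le1\text{ for all }t\ge0
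$$

*has $\mathbb E|h(x)-y|\ge D/(2N+2D)$. This remains true if $h$ is clipped to $[-1,1]$ and $G$ is chosen with knowledge of the data and the target. On the other hand,*

$$
\mathbb E[m_2\mathbf 1_{\rm distinct}]\le8Ne^{-N/(2D)}.
$$

The proof is in Appendix A. The condition on $G$ includes ridge regression with any $\lambda\ge0$, gradient flow and principal component regression. For $D=\lfloor N/(2\log N)\rfloor$, all these models have error $\Omega(1/\log N)$, whereas $m_2$ is typically of constant size. A bound in terms of $m_\tau$ therefore requires a different model.

### B. Predicting from the bottom of the spectrum

Choose a smooth, compactly supported function $\chi:\mathbb R\to[0,1]$ that equals one on $[0,(1+\tau)/2]$ and vanishes on $[\tau,\infty)$. Given a test input $x$, let $K^x$ be the kernel matrix of $x_1,\dots,x_N,x$. We predict

$$
h(x)=\mathrm{clip}\left(-\frac{\sum_{i=1}^N\chi(K^x)_{N+1,i}\,y_i}{\chi(K^x)_{N+1,N+1}}\right),\tag{3}
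$$

where clip is the projection onto $[-1,1]$. This is the label $y\in[-1,1]$ that minimizes $(\mathbf y,y)^T\chi(K^x)(\mathbf y,y)$. Apart from $k(x,x)$, the model uses the same kernel entries as ridge regression. Each prediction takes one matrix diagonalization.

Our main result, Theorem 1 in Appendix B, shows that with probability at least $0.99$,

$$
\mathbb E|h(x)-y|\le C\sqrt{\frac{m_\tau+1}{N}}.\tag{4}
$$

Here and below, $C$ depends only on the choice of $\tau$ and $\chi$. For any confidence level $1-\delta$, the same theorem gives

$$
\mathbb E|h(x)-y|\le C\left(\sqrt{\frac{m_\tau}{N}}+\frac{\sqrt{s+1}\,\log^3(2N/\delta)}{N}\right).\tag{5}
$$

Up to logarithms, the model complexity of [1] now enters as $\sqrt s/N$ instead of $\sqrt{s/N}$.

In the example with $D=\lfloor N/(2\log N)\rfloor$, Eq. (4) gives error $\mathcal O(N^{-1/2})$. For general $D$, it shows that $\mathcal O(D\log(1/\epsilon)+\epsilon^{-2})$ examples suffice for error $\epsilon$. Equation (1) asks for order $D/\epsilon^2$ examples, and the models of Proposition 1 need order $D/\epsilon$.

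Averaging removes the extra logarithms. Let $\bar h$ be the average of the models (3) trained on the first $n-1$ examples, for $N/2<n\le N$. Let $\bar m_\tau$ be the average, over the same $n$, of $m_\tau$ computed on the first $n$ examples. Theorem 2 in Appendix C shows that with probability at least $1-\delta$,

$$
\mathbb E(\bar h(x)-y)^2\le C\,\frac{\bar m_\tau+\log(2/\delta)}{N},\qquad \bar m_\tau\le(1+\tau)s.\tag{6}
$$

For $\tau=3$ one can take $C=32$. Taking square roots gives a model that satisfies (1) for all $\lambda$ at once, for every $\delta\le1/2$.

### C. Optimality of the bound

The main terms of (1) and (4) have the form $\sqrt{\mathbf y^T\psi(K)\mathbf y/N}$ for a weight function $\psi$. Call $\psi$ admissible if some learning algorithm satisfies such a bound on all distributions, up to a constant factor and an additive term that tends to zero. Theorem 3 in Appendix D shows that, for bounded $\psi\ge0$,

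$$
\psi\text{ is admissible}\iff\inf_{0\le t\le\tau}\psi(t)>0\ \text{ for some }\tau>1.\tag{7}
$$

Every such weight is therefore at least a constant multiple of one of ours. In particular, (4) fails at $\tau=1$ for every learning algorithm.

### D. Screening for quantum advantage

To compare a classical kernel with a quantum kernel, Huang et al. use the geometric difference $g_{\rm CQ}=\|(K^{\rm C})^{-1/2}\sqrt{K^{\rm Q}}\|_\infty$. Our bound allows it to be replaced by

$$
g_\tau=\big\|\Pi^{\rm C}_\tau\sqrt{K^{\rm Q}}\big\|_\infty\le\sqrt\tau\,g_{\rm CQ}.
$$

Indeed, the exact labels of a quantum model with a pure-state encoding can be written as $\mathbf y=\sqrt{K^{\rm Q}}\,\mathbf a$ with $\|\mathbf a\|^2\le\min(d,\mathrm{Tr}\,O^2)$, where $d$ is the rank of $K^{\rm Q}$ [1]. Hence the model (3), built from the classical kernel alone, satisfies

$$
\mathbb E|h(x)-y|\le C\sqrt{\frac{g_\tau^2\min(d,\mathrm{Tr}\,O^2)+1}{N}}
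$$

with probability at least $0.99$. For kernel matrices of equal trace, $g_{\rm CQ}$ is always at least one. In contrast, $g_\tau$ vanishes whenever the range of $K^{\rm Q}$ lies in the span of the eigenvectors of $K^{\rm C}$ with eigenvalue above $\tau$.

## Discussion

Once an eigenvalue of the kernel matrix exceeds one by a fixed margin, the corresponding component of the labels can be dropped from the prediction error bound. A large value of $s_K$ for a classical kernel is therefore weak evidence that a task is classically hard. So is poor performance of tuned ridge regression, since the same kernel may predict accurately through (3).

Two questions remain open. We obtain the additive term $\log(1/\delta)/N$ in the mean squared error only with the averaged quantity $\bar m_\tau$, and we do not know whether it is possible with $m_\tau$ itself. We have also not determined how the best constant grows as $\tau$ approaches one.

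## Appendix A: Proof for the motivating example

The probability of a repeated input is at most $N^2/M\le1/N$. Suppose the inputs are distinct, and let $n_c$ of them lie in cluster $c$. The corresponding block of $K$ is $(I+\mathbf 1\mathbf 1^T)/2$. The labels in this block form an eigenvector with eigenvalue $(n_c+1)/2$.

For an unseen input $x$ in cluster $c$, it follows that

$$
o_c\,h(x)=\frac{n_c}{2}\,G\!\left(\frac{n_c+1}{2}\right)\le\frac{n_c}{n_c+1}.
$$

The error at $x$ is at least $1/(n_c+1)$, with or without clipping. At least half of each cluster is unseen, so Jensen's inequality gives

$$
\mathbb E|h(x)-y|\ge\frac1{2D}\sum_c\frac1{n_c+1}\ge\frac{D}{2(N+D)}.
$$

On the same event, $m_2$ is the number of training points in clusters with $n_c\le3$. Let $B$ be binomial with parameters $N-1$ and $1/D$. Then

$$
\mathbb E[m_2\mathbf 1_{\rm distinct}]\le N\Pr(B\le2)\le4N\,\mathbb E\,2^{-B}=4N\left(1-\frac1{2D}\right)^{N-1}\le8Ne^{-N/(2D)}.\qquad\square
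$$

## Appendix B: The general prediction error bound and its proof

Throughout, $\phi$ is a measurable map into a real separable Hilbert space $\mathcal H$. Expectations in prediction error bounds are over a fresh example $z=(x,y)$.

**Theorem 1.** *Fix $\tau>1$ and a kernel with $k(x,x)\le1$. Draw $N\ge2$ independent examples from any distribution with $|y|\le1$, and let $h$ be the model (3). Let $\delta\in(0,1)$ and $\ell=\log(2N/\delta)$.*

*(a) With probability at least $1-\delta$,*

$$
\mathbb E|h(x)-y|\le C\sqrt{\frac{m_\tau+1/\delta}{N}}.
$$

*(b) With probability at least $1-\delta$, both of the following hold:*

$$
\mathbb E|h(x)-y|\le C\left(\sqrt{\frac{m_\tau}{N}}+\frac{\ell^3\sqrt{s+1}}{N}\right),\qquad
\mathbb E(h(x)-y)^2\le C\,\frac{m_\tau+\ell^2\sqrt{s+1}}{N}.
$$

Section 1 bounds the leave-one-out error, and Section 2 studies the effect of adding examples. Sections 3 and 4 prove parts (a) and (b).

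### 1. Leave-one-out error

A data set is a finite indexed family of examples, and unions keep repeated examples. For a data set $S$, let $h_S$ be the model (3) trained on $S$, and put

$$
u(S)=\chi(K_S)\,\mathbf y_S.
$$

We write $u(S;z)$ for the coordinate of $u(S\cup z)$ that belongs to the added example $z$.

**Lemma 1.** *Let $\kappa=\max\{2,(\tau+1)/(\tau-1)\}$. For every $S$ and $z=(x,y)$,*

$$
|h_S(x)-y|\le\kappa\min(1,|u(S;z)|),\qquad\|u(S)\|^2\le m_\tau(S).
$$

*Proof.* For $t\ge0$ we have $\chi(t)\ge1-2t/(1+\tau)$. Since $k(x,x)\le1$, the denominator in (3) is at least $(\tau-1)/(\tau+1)$. Before clipping, the residual $y-h_S(x)$ equals $u(S;z)$ divided by this denominator. Clipping cannot increase the error and leaves it at most two. The second claim follows from $\chi^2\le\mathbf 1_{[0,\tau]}$ on $[0,\infty)$. $\square$

### 2. Effect of adding examples

We use the Helffer–Sjöstrand formula [21]. For a smooth, compactly supported $\chi$, it provides a finite complex measure $\omega$ on a bounded subset of $\mathbb C\setminus\mathbb R$ such that

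$$
\chi(t)=\int\frac{d\omega(\zeta)}{t-\zeta}\quad(t\in\mathbb R),\qquad\int|\mathrm{Im}\,\zeta|^{-n}\,d|\omega|<\infty\quad(n\ge0).
$$

Set $a=a(\zeta)=(1+|\zeta|)\big(1+(1+|\zeta|)/|\mathrm{Im}\,\zeta|\big)$. Every power of $a$ is integrable against $|\omega|$, and

$$
\frac{(1+|\zeta|)(1+t)}{|t-\zeta|}\le a\qquad(t\ge0).\tag{8}
$$

For a data set $S$, put $\alpha(S)=(K_S-\zeta)^{-1}\mathbf y_S$, so that $u(S)=\int\alpha(S)\,d\omega$. Let $\Sigma_S=\sum_{i\in S}\phi(x_i)\phi(x_i)^T$, and extend the inner product bilinearly to complex vectors. Define

$$
e(z)=y-\mathbf k_x^T\alpha(S),
$$

$$
\sigma(x,x')=k(x,x')-\mathbf k_x^T(K_S-\zeta)^{-1}\mathbf k_{x'}=-\zeta\,\langle\phi(x),(\Sigma_S-\zeta)^{-1}\phi(x')\rangle .
$$

Both functions depend on $S$ and $\zeta$, and (8) gives $|\sigma|\le a$. Their integrated squares are

$$
V_S(z)=\int a^2|e(z)|^2\,d|\omega|,\qquad W_S(x,x')=\int a^2|\sigma(x,x')|^2\,d|\omega| .
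$$

When vectors indexed by different data sets are compared, missing coordinates are filled with zeros.

**Lemma 2.** *For all data sets $S,T,U$ and every example $z=(x,y)$,*

$$
\|u(S\cup T)-u(S)\|^2\le C\sum_{j\in T}V_S(z_j),\tag{9}
$$

$$
|u(S\cup T;z)-u(S;z)|^2\le\Big(\sum_{j\in T}W_S(x,x_j)\Big)\Big(V_S(z)+\sum_{j\in T}V_S(z_j)\Big),\tag{10}
$$

$$
\sum_{j\in U}\|u(U)-u(U\setminus j)\|^2\le C|U|.\tag{11}
$$

*Proof.* Let $e_T=(e(z_j))_{j\in T}$. Multiplication by $K_{S\cup T}-\zeta$ verifies that

$$
\alpha(S\cup T)-\alpha(S)=(K_{S\cup T}-\zeta)^{-1}(0\oplus e_T).\tag{12}
$$

This vector has norm at most $a\|e_T\|$. Integration and the Cauchy–Schwarz inequality give (9).

Eliminating the coordinates in $S$ from the linear system for $\alpha(S\cup T)$ gives

$$
(\sigma_{TT}-\zeta)\,\alpha_T(S\cup T)=e_T.\tag{13}
$$

Apply (13) once with $T\cup z$ in place of $T$ and once with $z$ alone. Subtracting the two equations indexed by $z$ yields

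$$
(\sigma(x,x)-\zeta)\big[\alpha_z(S\cup T\cup z)-\alpha_z(S\cup z)\big]=-\sum_{j\in T}\sigma(x,x_j)\,\alpha_j(S\cup T\cup z).
$$

The reciprocal of $\sigma(x,x)-\zeta$ is a diagonal entry of $(K_{S\cup z}-\zeta)^{-1}$, so its modulus is at most $a$. By (12), the coordinates $\alpha_j$ on the right form a vector of norm at most $a\|e_{T\cup z}\|$. The bracket is therefore at most

$$
a^2\Big(\sum_{j\in T}|\sigma(x,x_j)|^2\Big)^{1/2}\|e_{T\cup z}\|
$$

in modulus. Integration and Cauchy–Schwarz give (10).

Finally, take $S=U\setminus j$ and $T=\{j\}$ in (13). Then $|e(z_j)|\le2a|\alpha_j(U)|$. Since $\|\alpha(U)\|^2\le a^2|U|$, we obtain

$$
\sum_{j\in U}V_{U\setminus j}(z_j)\le4|U|\int a^6\,d|\omega|.
$$

Together with (9), this proves (11). $\square$

### 3. Generalization at fixed confidence

We prove part (a) by the variance calculation of [18, 19]. Put

$$
F(S;z)=\min(1,|u(S;z)|),\qquad R(S)=\mathbb E_zF(S;z).
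$$

Let $S_n$ denote the first $n$ examples of an independent sequence. By exchangeability and (11), for $n\ge2$,

$$
\gamma_n:=\mathbb E\big(F(S_{n-1};z)-F(S_{n-2};z)\big)^2\le\frac{\mathbb E\sum_j\|u(S_n)-u(S_n\setminus j)\|^2}{n(n-1)}\le\frac{C}{n-1}.
$$

Let $S=S_N$. For $i\ne j$, define

$$
\xi_i=F(S\setminus i;z_i)-R(S\setminus i),\qquad\xi_i^j=F(S\setminus\{i,j\};z_i)-R(S\setminus\{i,j\}).
$$

Both variables have mean zero when only $z_i$ is integrated, and $\xi_i^j$ does not depend on $z_j$. Hence

$$
\mathbb E\,\xi_i\xi_j=\mathbb E(\xi_i-\xi_i^j)(\xi_j-\xi_j^i)\le\gamma_N .
$$

The inequality uses Cauchy–Schwarz and the fact that centering reduces a second moment. As $|\xi_i|\le1$, we get $\mathbb E(N^{-1}\sum_i\xi_i)^2\le1/N+\gamma_N$. Jensen's inequality also gives $\mathbb E(R(S)-R(S\setminus i))^2\le\gamma_{N+1}$.

Since $F(S\setminus i;z_i)=\min(1,|u_i(S)|)$, these estimates imply

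$$
\mathbb E\Big(R(S)-\frac1N\sum_i\min(1,|u_i(S)|)\Big)^2\le\frac CN .
$$

The empirical average is at most $\|u(S)\|/\sqrt N$. Chebyshev's inequality and Lemma 1 complete the proof of (a).

### 4. Generalization at high confidence

We first show that $V_S$ and $W_S$ are small on average over a fresh example. We use the matrix Bernstein inequality with intrinsic dimension [22, Theorem 7.7.1]. It states the following. Let $X_i$ be independent, centered symmetric matrices with $X_i\preceq LI$ and $\sum_i\mathbb EX_i^2\preceq Q$, and put $v=\|Q\|_\infty$. Then, for $b\ge\sqrt v+L/3$,

$$
\Pr\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\ge b\Big)\le\frac{4\,\mathrm{Tr}\,Q}{v}\exp\left(-\frac{b^2/2}{v+Lb/3}\right).
$$

**Lemma 3.** *There is a constant $C_1$ such that, with probability at least $1-\delta/2$, the training set $S$ satisfies*

$$
N\,\mathbb E_zV_S(z)\le C_1\ell(s+1),\qquad\sup_{x'}N\,\mathbb E_xW_S(x,x')\le C_1\ell.\tag{14}
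$$

*Proof.* Let $\eta=(\phi(x),y)$, $\Gamma=N\,\mathbb E\,\eta\eta^T$ and $\mu=60\ell$. Suppose first that $\mathcal H$ has finite dimension. Put

$$
Y_i=(\Gamma+\mu)^{-1/2}\eta_i\eta_i^T(\Gamma+\mu)^{-1/2},\qquad X_i=\mathbb EY_i-Y_i.
$$

Since $\|\eta\|^2\le2$, we have $X_i\preceq(2/\mu)I$ and $\sum_i\mathbb EX_i^2\preceq(2/\mu)\Gamma(\Gamma+\mu)^{-1}$. Raise the largest eigenvalue of the last matrix to $2/\mu$ and call the result $Q$. Then $v=2/\mu$ and $\mathrm{Tr}\,Q/v\le1+2N/\mu$.

With $b=1/2$, the failure probability is at most $4(1+2N/\mu)e^{-3\mu/56}\le\delta/2$. Outside this event, $\Gamma\preceq2\sum_i\eta_i\eta_i^T+\mu I$. Equivalently, for all $w$ and $\beta$,

$$
N\,\mathbb E|\beta y-\langle w,\phi(x)\rangle|^2\le2\sum_i|\beta y_i-\langle w,\phi(x_i)\rangle|^2+\mu(\|w\|^2+|\beta|^2).\tag{15}
$$

In infinite dimension, apply this to increasing finite-dimensional subspaces with dense union. The resulting events are nested, so (15) holds with the same probability by continuity. It extends to complex $w$ and $\beta$ by taking real and imaginary parts.

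Take $\beta=1$ and $w=\sum_i\alpha_i(S)\phi(x_i)$. The training residuals form the vector $-\zeta\alpha(S)$. By (8), its squared norm and $\|w\|^2$ are both at most $a^2s$. Hence $N\,\mathbb E|e(z)|^2\le C\ell a^2(s+1)$.

Next take $\beta=0$ and $w=\zeta(\Sigma_S-\zeta)^{-1}\phi(x')$. By (8), $\|w\|^2+\sum_i|\langle w,\phi(x_i)\rangle|^2\le a^2$. Hence $N\,\mathbb E_x|\sigma(x,x')|^2\le C\ell a^2$.

Integrating both estimates against $a^2\,d|\omega|$ proves (14). $\square$

The next lemma is the central step. If the model errs on a large part of the input distribution, it continues to do so after a few more examples arrive. A run of consecutive errors then has appreciable probability. Exchangeability shows that such a run is unlikely when there are few leave-one-out errors.

**Lemma 4.** *There is a constant $A$ with the following property. Fix $r>0$ and an integer $n\ge1$. Let $\mathcal E$ be the event that (14) holds and*

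$$
\#\{i:|u_i(S)|>r\}\le n,\qquad\ell^2\sqrt{s+1}\le rn,\qquad\Pr_z(|u(S;z)|>3r)\ge\frac{An}{N}.
$$

*Then $\Pr(\mathcal E)\le e^{-2\ell}$.*

*Proof.* Put $q=\lceil2\ell\rceil\le3\ell$ and $b=An/N$. Extend the training set by $q$ independent examples. For $N<j\le N+q$, let $B_j$ be the event that

$$
|u_j(S_j)|>2r\qquad\text{and}\qquad\#\{i\le j:|u_i(S_j)|>2r\}\le2n.
$$

We bound the probability of $\bigcap_jB_j$ from both sides.

*Upper bound.* The events $B_{j'}$ with $j'>j$ are invariant under permutations of the first $j$ examples. The average of $\mathbf 1_{B_j}$ over these permutations is at most $2n/j$. Applying this for $j=N+1,\dots,N+q$ in turn gives

$$
\Pr\Big(\bigcap_jB_j\Big)\le(2n/N)^q.\tag{16}
$$

*Lower bound.* Fix $S\in\mathcal E$. Call an example $z$ light if

$$
V_S(z)\le\theta:=\frac{4C_1r^2n}{A\ell^3}.
$$

By (14) and the definition of $\mathcal E$, we have $\mathbb E_zV_S(z)\le C_1r^2n^2/(N\ell^3)$. Markov's inequality shows that a fresh example fails to be light with probability at most $b/4$.

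Let $T$ consist of at most $q$ light examples. For $A$ large enough, (9) gives

$$
\|u(S\cup T)-u(S)\|^2\le Cq\theta\le r^2n.
$$

At most $n$ coordinates change by more than $r$. Thus at most $2n$ coordinates of $u(S\cup T)$ exceed $2r$ in modulus.

If also $|T|<q$, then (10), (14) and Markov's inequality give

$$
\Pr_z\big(z\text{ is light and }|u(S\cup T;z)-u(S;z)|>r\big)\le\frac{qC_1\ell}{N}\cdot\frac{q\theta}{r^2}\le\frac{36C_1^2n}{AN}\le\frac b4,
$$

provided $A\ge12C_1$.

Suppose the examples added before time $j$ are all light. With conditional probability at least $b-b/4-b/4=b/2$, the example $z_j$ is light and satisfies $|u(S_{j-1};z_j)|>2r$. In that case $B_j$ occurs. By induction,

$$
\Pr\Big(\bigcap_jB_j\Big)\ge\Pr(\mathcal E)\,(b/2)^q.
$$

Comparison with (16) gives $\Pr(\mathcal E)\le(4/A)^q$. This is at most $e^{-2\ell}$ once $A\ge4e$. $\square$

*Proof of Theorem 1(b).* Let $\mathcal R=\{2^{-j}:0\le j\le\lceil\log_2N\rceil\}$. This set has at most $\min(N,3\ell)$ elements. Apply Lemma 4 to every $r\in\mathcal R$ and $n\le N$. Together with Lemma 3, the total failure probability is at most $\delta/2+N^2e^{-2\ell}\le\delta$.

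Outside these failures, fix $r\in\mathcal R$ and take the smallest integer $n$ that satisfies the first two displayed conditions of Lemma 4. The third condition cannot hold. This follows from the lemma if $n\le N$, and from $An/N>1$ otherwise. Therefore

$$
\Pr_z(|u(S;z)|>3r)\le\frac AN\left(\#\{i:|u_i(S)|>r\}+\frac{2\ell^2\sqrt{s+1}}{r}\right).\tag{17}
$$

For $p\in\{1,2\}$ and every real $v$,

$$
\min(1,|v|)^p\le\frac9N+\sum_{r\in\mathcal R}(6r)^p\,\mathbf 1_{|v|>3r},\qquad\sum_{r\in\mathcal R}r^p\,\mathbf 1_{|v|>r}\le2|v|^p.
$$

Combining these inequalities with (17) and Lemma 1 gives

$$
\mathbb E|h(x)-y|^p\le\frac CN\Big(\sum_i|u_i(S)|^p+\ell^2\sqrt{s+1}\sum_{r\in\mathcal R}r^{p-1}\Big).
$$

For $p=1$, the two sums are at most $\sqrt{Nm_\tau}$ and $3\ell$. For $p=2$, they are at most $m_\tau$ and $2$. $\square$

## Appendix C: A mean squared error bound without extra logarithms

Let $J=\{n\in\mathbb N:N/2<n\le N\}$, and define

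$$
\bar h=\frac1{|J|}\sum_{n\in J}h_{S_{n-1}},\qquad\bar m_\tau=\frac1{|J|}\sum_{n\in J}m_\tau(S_n).
$$

**Theorem 2.** *Under the assumptions of Theorem 1, with probability at least $1-\delta$,*

$$
\mathbb E(\bar h(x)-y)^2\le8\kappa^2\,\frac{\bar m_\tau+\log(2/\delta)}{N},
$$

*where $\kappa$ is the constant of Lemma 1. For every training set, $\bar m_\tau\le(1+\tau)s$.*

*Proof.* We apply the forward and reverse martingale argument of [20] to Lemma 1. Let $X_n\in[0,1]$ be an adapted sequence with conditional means $p_n$. By convexity, $e^{X_n-2p_n}$ and $e^{p_n/2-X_n}$ have conditional mean at most one. Markov's inequality then shows that each of

$$
\sum_nX_n\le2\sum_np_n+L,\qquad\sum_np_n\le2\sum_nX_n+2L\tag{18}
$$

fails with probability at most $e^{-L}$.

Take $L=\log(2/\delta)$ and $X_n=F(S_{n-1};z_n)^2$ for $n\in J$. In forward time, the conditional mean of $X_n$ is $\mathbb E_zF(S_{n-1};z)^2$.

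In reverse time, condition on the events that are invariant under permutations of the first $n$ examples. These determine all $X_{n'}$ with $n'>n$. The conditional mean of $X_n$ is now

$$
\frac1n\sum_{i\le n}\min(1,u_i(S_n)^2)\le\frac{2m_\tau(S_n)}{N}.
$$

Use the second inequality of (18) in forward time and the first in reverse time. With probability at least $1-\delta$,

$$
\sum_{n\in J}\mathbb E_zF(S_{n-1};z)^2\le\frac8N\sum_{n\in J}m_\tau(S_n)+4L.
$$

Divide by $|J|\ge N/2$. Lemma 1 and convexity of the square give the error bound.

Finally,

$$
s(S_n)=\min_w\Big[\|w\|^2+\sum_{i\le n}(y_i-\langle w,\phi(x_i)\rangle)^2\Big]\tag{19}
$$

is nondecreasing in $n$. Equation (2) then gives $m_\tau(S_n)\le(1+\tau)s$ for every $n\le N$. $\square$

We now remove the assumption on the diagonal. As in the proof in [1], the kernel is fixed before the data are drawn. Put $\nu(x)^2=\max(1,k(x,x))$. Let $\tilde h$ and $\tilde m_\tau$ be the averaged model and complexity for the kernel $k(x,x')/(\nu(x)\nu(x'))$ and the labels $y/\nu(x)$.

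**Corollary 1.** *For any kernel, the following holds with probability at least $1-\delta$. If $\mathrm{Tr}\,K\le N$, then $h=\mathrm{clip}(\nu\tilde h)$ satisfies*

$$
\mathbb E|h(x)-y|\le C\sqrt{\frac{\tilde m_\tau+\log(2/\delta)}{N}},\qquad\tilde m_\tau\le(1+\tau)s.
$$

*Proof.* The rescaling divides each squared residual in (19) by $\nu(x_i)^2\ge1$. This proves the bound on $\tilde m_\tau$.

We may assume $L=\log(2/\delta)\le N$, since the error is at most two. Put $Z=\min(\nu(x)^2,N/L)$, and apply the second inequality of (18) to the variables $LZ_i/N$. With probability at least $1-\delta/2$,

$$
\mathbb EZ\le2(1+\mathrm{Tr}\,K/N)+2.
$$

If $\mathrm{Tr}\,K\le N$, this gives $\mathbb EZ\le6$ and $\Pr(\nu^2>N/L)\le6L/N$. Cauchy–Schwarz on the set $\{\nu^2\le N/L\}$ yields

$$
\mathbb E|h(x)-y|\le\sqrt{6\,\mathbb E\big(\tilde h(x)-y/\nu(x)\big)^2}+\frac{12L}{N}.
$$

Now apply Theorem 2 with $\delta/2$. $\square$

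## Appendix D: Lower bound for arbitrary learning algorithms

A bounded function $\psi:[0,\infty)\to[0,\infty)$ is *admissible* if there are a constant $C_\psi$, a sequence $\epsilon_N\to0$ and a learning algorithm with the following guarantee. For every $N\ge2$, every kernel with $k(x,x)=1$ and every distribution with $|y|\le1$, with probability at least $3/4$,

$$
\mathbb E|h(x)-y|\le C_\psi\sqrt{\frac{\mathbf y^T\psi(K)\mathbf y}{N}}+\epsilon_N.\tag{20}
$$

The algorithm may be randomized, may use unlimited computation, and may know the kernel and the distribution of $x$.

**Theorem 3.** *A bounded function $\psi\ge0$ is admissible if and only if $\inf_{[0,\tau]}\psi>0$ for some $\tau>1$.*

*Proof.* If $\psi\ge c>0$ on $[0,\tau]$, then $m_\tau\le\mathbf y^T\psi(K)\mathbf y/c$. Theorem 1(a) gives (20).

Conversely, suppose the infimum is zero for every $\tau>1$. Given $N$, put $M=10N^2$ and choose $t\in[0,1+1/M]$ with $\psi(t)\le1/N$. On the inputs $\{1,\dots,M\}$, define

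$$
k(x,x)=1,\qquad k(x,x')=1-t\quad(x\ne x').
$$

The full $M\times M$ matrix has eigenvalues $t$ and $t+(1-t)M$. Both are nonnegative, so $k$ is a kernel.

Let $x$ be uniform and $y=f(x)$, where $f(1),\dots,f(M)$ are independent uniform signs. Each such target is a quantum model, namely $f(x)=\langle x|O|x\rangle$ for a diagonal observable $O$.

The training inputs are distinct with probability at least $19/20$. Given this, $(\sum_iy_i)^2\le20N$ with probability at least $19/20$. When both events occur, $K$ acts as $t$ times the identity on the orthogonal complement of $\mathbf 1$. Therefore

$$
\mathbf y^T\psi(K)\mathbf y\le N\psi(t)+\|\psi\|_\infty\frac{(\sum_iy_i)^2}{N}\le1+20\|\psi\|_\infty,
$$

and the right side of (20) tends to zero.

Now condition on the training set and on the output $h$. The signs of $f$ on the unseen inputs, of which there are at least $M-N$, remain independent and uniform. At each of them, $|h(x)-f(x)|\ge1$ with probability at least $1/2$. By Chebyshev's inequality, the prediction error is at least $1/4$ with probability tending to one.

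Averaged over $f$, inequality (20) thus fails with probability at least $0.9-o(1)$. For large $N$, some fixed $f$ makes it fail with probability greater than $1/4$. Hence $\psi$ is not admissible. $\square$
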